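\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ol}[1]{\overline{#1}}

\title{A short proof of entropic convergence to the Gumbel \\
distribution under von Mises and finiteness conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract} \noindent
We give an elementary proof that, under a von Mises condition on the hazard
function, the relative entropy from the standardized maximum of an i.i.d.\ sample
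to the Gumbel distribution tends to zero if and only if it is finite for some sample
size. This yields a theorem of Johnson, without its restrictions on the auxiliary
function and the upper endpoint. Finiteness is missing from the statement of that
theorem, and we show by an example that it has to be added. The proof consists of a
change of variables and three direct estimates.
\end{abstract}

\section{Introduction and notation} \label{sec:intro}

Barron's entropic Central Limit Theorem \cite{barron} says that, for i.i.d.\ summands
of finite positive variance, the relative entropy from the standardized sum to the
Gaussian tends to zero provided that it is ever finite. One can ask the same question
about maxima. Let $X_1, X_2, \ldots$ be independent copies of an absolutely continuous
random variable $X$, put $M_n = \max(X_1, \ldots, X_n)$ and $N_n = (M_n - b_n)/a_n$,
and let $Y$ be standard Gumbel. The main theorem of Johnson
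\cite[Theorem 4.4]{johnson} states that the relative entropy $D(N_n \| Y)$ tends to
zero under hypotheses of von Mises type, which we recall in Remark \ref{rem:johnson}.
The argument there expresses $D(N_n \| Y)$ through a `max-score' function and
evaluates part of it using harmonic numbers. It then treats the rest by power series
expansions and the theorem that all moments of $N_n$ converge
\cite[Proposition 2.1]{resnick}.

Here we give a proof that needs none of these steps, and that quotes no result from
extreme value theory, not even convergence in distribution. We fix a high level $z$.
When $M_n > z$, the variable $N_n$ is a function $\phi_n$ of a standardized maximum of
exponentials, and $\phi_n$ tends to the identity, so Fatou's lemma applies. When
$M_n \leq z$, an exponentially unlikely event, crude bounds are enough. The main one
is that the maximum of a sample is at least its mean.

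One correction to the statement in \cite{johnson} is unavoidable. Its hypotheses allow
$D(N_n \| Y)$ to be infinite for every $n$ (Example \ref{ex:infinite}), so read
literally the theorem is false. A finiteness proviso does appear in
\cite[Proposition 2.4]{johnson}, on which the theorem relies, but it is not carried
into the theorem itself. We prove convergence for every $X$ that satisfies the
hypotheses of \cite{johnson} and has $D(N_n \| Y) < \infty$ for at least one $n$,
that is, in every case where the conclusion can hold.

Section \ref{sec:finite} identifies what finiteness requires of $X$, Section
\ref{sec:quantile} introduces the map $\phi_n$, and Section \ref{sec:main} proves the
convergence result, Theorem \ref{thm:main}.

Apart from \cite{johnson}, the closest work we know is that of Ravi and Saeb
\cite{ravi}, who consider relative entropy for nonincreasing densities and for the
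Gaussian, starting from known limit theorems for moments and densities. Convergence of
densities under von Mises conditions was studied by de Haan and Resnick
\cite{dehaanresnick} and by Sweeting \cite{sweeting}. Our tools are classical. The
quantile transformation is standard in this subject \cite{dehaanferreira}, and the
reduction to exponentials is used to evaluate one expectation in
\cite[Lemma 3.1]{johnson}. Lemma \ref{lem:phi} is a form of Potter's bounds for slowly
varying functions (see \cite[Appendix B]{dehaanferreira}), which we prove directly.
Cardone, Dytso and Rush \cite{cardone} combined the quantile transformation with the
removal of an unlikely event to bound relative entropy for central order statistics.

\begin{definition}
Let $X$ have density $f$, distribution function $F$, tail $\ol{F} = 1 - F$ and upper
endpoint $x_0 = \sup\{x : F(x) < 1\} \leq \infty$. On $(-\infty, x_0)$ its cumulative
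hazard is $R = -\log \ol{F}$ and its hazard function is $h = f/\ol{F} = R'$. We write
the density of $Y$ as
$$ \lambda(y) = e^{-\psi(y)}, \qquad \mbox{where } \psi(y) = y + e^{-y} \geq 1. $$
For a random variable $Z$ with density $f_Z$, the relative entropy is
$$ D(Z \| Y) = \int f_Z \log (f_Z/\lambda) = \ep \left[ \log f_Z(Z) + \psi(Z) \right]. $$
\end{definition}

By the elementary inequality
\begin{equation} \label{eq:basic}
u \log(u/v) \geq u - v \qquad (u \geq 0, \; v > 0),
\end{equation}
the negative part of $f_Z \log(f_Z/\lambda)$ is integrable and
$D(Z \| Y) \in [0,\infty]$. We write $\log^+ = \max(\log, 0)$, and
$\ep[\,\cdot\,; A]$ for an expectation restricted to the event $A$. Our only
assumption on the upper tail is the following von Mises condition.

\begin{condition} \label{cond:vm}
There is a positive, locally absolutely continuous function $g$, defined on a left
neighbourhood of $x_0$, such that
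$$ g'(x) \rightarrow 0 \quad \mbox{and} \quad \ell(x) := g(x) h(x) \rightarrow 1
\qquad \mbox{as } x \uparrow x_0. $$
\end{condition}

As in \cite{johnson}, the norming constants are given, for $n$ large enough, by
\begin{equation} \label{eq:norming}
\ol{F}(b_n) = 1/n, \qquad a_n = g(b_n).
\end{equation}

\begin{remark} \label{rem:johnson}
The hypotheses of \cite[Theorem 4.4]{johnson} are as follows:
\begin{enumerate}
\item[(a)] $\ol{F}(x) = c(x) \exp \left( -\int_{z_0}^x du/g(u) \right)$, where
$g'(x) \rightarrow 0$ and $c(x)$ has a positive limit at $x_0$;
\item[(b)] $1 - c'(x) g(x)/c(x) \rightarrow 1$ at $x_0$;
\item[(c)] $x_0 = \infty$, and for some $\sigma < 1$ the function
$\log(g(x)/x^\sigma)$ is bounded and continuous, with a limit at infinity;
\item[(d)] $\int_{-\infty}^0 |x|^k dF(x) < \infty$ for every $k$.
\end{enumerate}
Logarithmic differentiation in (a) gives $gh = 1 - c'g/c$, so (a) and (b) already imply
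Condition \ref{cond:vm}, with the same $g$.
\end{remark}

\section{Finiteness of relative entropy} \label{sec:finite}

Condition \ref{cond:vm} says nothing about $X$ away from $x_0$. There, a heavy lower
tail or a sharp peak in the density can make the relative entropy infinite. The next
condition excludes these two possibilities, and we check that nothing is lost by
imposing it.

\begin{condition} \label{cond:finite}
\mbox{ }
\begin{enumerate}
\item \label{it:tail} For some $\delta > 0$ we have $\ep e^{-\delta X} < \infty$.
\item \label{it:peak} For some $m \geq 1$ we have
$\int f_{M_m} \log^+ f_{M_m} < \infty$.
\end{enumerate}
\end{condition}

\begin{lemma} \label{lem:finite}
If $Z = (M_m - b)/a$ has $D(Z \| Y) < \infty$ for some $m \geq 1$, $a > 0$ and
$b \in \re$, then Condition \ref{cond:finite} holds.
\end{lemma}
\begin{proof}
Taking $v = \sqrt{\lambda}$ in \eqref{eq:basic} gives
$$ f_Z \log (f_Z/\lambda) = f_Z \log \big( f_Z/\sqrt{\lambda} \big) + \tfrac12 f_Z \psi
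\geq \tfrac12 f_Z \psi - \sqrt{\lambda}. $$
As $\sqrt{\lambda}$ is integrable, $\ep \psi(Z)$ is finite. Since
$e^{-y} \leq 2\psi(y)$, so is $\ep e^{-M_m/a}$. Markov's inequality now gives
$F(x)^m = \pr(M_m \leq x) \leq e^{x/a} \, \ep e^{-M_m/a}$, and part \ref{it:tail}
follows for $0 < \delta < 1/(ma)$.

Since $\lambda \leq 1$, the function $f_Z \log^+ f_Z$ is at most
$f_Z \log^+(f_Z/\lambda)$, which is integrable. Part \ref{it:peak} follows by an affine
change of variable.
\end{proof}

The lemma also shows why the statement in \cite{johnson} needs amending.

\begin{example} \label{ex:infinite}
Take
$$ F(x) = \begin{cases} \frac12 \exp \left( 2 - 2\sqrt{1-x} \right), & x \leq 0, \\
1 - \frac12 e^{-x}, & x \geq 0, \end{cases} $$
which has a bounded, continuous and positive density. Hypotheses (a)--(d) of Remark
\ref{rem:johnson} hold with $g \equiv 1$, $\sigma = 0$, $z_0 = 0$ and
$c(x) = e^x \ol{F}(x)$, which equals $1/2$ for $x \geq 0$. However, for each
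$\delta > 0$ we have $\ep e^{-\delta X} \geq e^{-\delta x} F(x) \rightarrow \infty$ as
$x \rightarrow -\infty$. By Lemma \ref{lem:finite}, $D(N_n \| Y) = \infty$ for every
$n$, whichever norming constants are used.
\end{example}

The step of \cite{johnson} that fails for this example is the passage, in Lemma 4.3
there, from convergence of moments to convergence of $\ep e^{-N_n}$.

\section{Quantile representation of the standardized maximum} \label{sec:quantile}

From now on we assume Condition \ref{cond:vm}, and fix $z < x_0$ such that
\begin{equation} \label{eq:z}
1/2 \leq \ell \leq 2 \quad \mbox{and} \quad |g'| \leq 1/4 \qquad \mbox{on } [z, x_0).
\end{equation}
On this interval $h = \ell/g$ is locally bounded above and away from zero. Hence $R$
has an increasing, locally Lipschitz inverse $V : [R(z), \infty) \rightarrow [z, x_0)$,
whose derivative we may take to be $V' = 1/h(V)$ everywhere. We consider only $n$ so
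large that $w_n := R(z) - \log n < 0$, in which case $b_n = V(\log n) > z$.

\begin{definition}
For $w \geq w_n$, let
$$ \phi_n(w) = \frac{V(\log n + w) - b_n}{a_n}, \qquad \mbox{so that} \quad
\phi_n(0) = 0, \quad \phi_n'(w) = \frac{1}{a_n h(V(\log n + w))}. $$
\end{definition}

\begin{lemma} \label{lem:phi}
For each $w \in \re$ we have $\phi_n'(w) \rightarrow 1$ and $\phi_n(w) \rightarrow w$
as $n \rightarrow \infty$. Moreover, for all $w \geq w_n$,
\begin{equation} \label{eq:potter}
| \log \phi_n'(w) | \leq \log 2 + |w|/2 \qquad \mbox{and} \qquad
|\phi_n(w)| \leq 4 e^{|w|/2}.
\end{equation}
\end{lemma}
\begin{proof}
The derivative of $\log g(V)$ is $(g'/\ell)(V)$. Since $1/h = g/\ell$ and
$a_n = g(V(\log n))$, it follows that
$$ \log \phi_n'(w) = \int_0^w \frac{g'}{\ell} \big( V(\log n + s) \big) \, ds
- \log \ell \big( V(\log n + w) \big). $$
By Condition \ref{cond:vm} this tends to zero, uniformly for $w$ in bounded sets, and by
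\eqref{eq:z} its modulus is at most $|w|/2 + \log 2$. Integrating $\phi_n'$ from $0$ to
$w$ gives both claims about $\phi_n$.
\end{proof}

The variables $R(X_i)$ are standard exponential, because the $\ol{F}(X_i)$ are uniform.
So $W_n := R(M_n) - \log n$ has density
$p_n(w) = e^{-w}(1 - e^{-w}/n)^{n-1}$ on $w > -\log n$. Since
$(1 - u/n)^{n-1} \leq e^{-u + u/n} \leq e^{1-u}$ for $0 \leq u \leq n$, we have
\begin{equation} \label{eq:pn}
p_n \leq e \lambda \leq 1, \qquad \mbox{and} \qquad p_n \rightarrow \lambda
\mbox{ pointwise}.
\end{equation}
On the event $\{M_n > z\} = \{W_n > w_n\}$, the identity $n \ol{F}(M_n) = e^{-W_n}$
gives
\begin{equation} \label{eq:rep}
N_n = \phi_n(W_n), \qquad
f_{N_n}(N_n) = a_n h(M_n) \cdot n \ol{F}(M_n) F(M_n)^{n-1}
= \frac{p_n(W_n)}{\phi_n'(W_n)}.
\end{equation}

\section{Convergence in relative entropy} \label{sec:main}

\begin{theorem} \label{thm:main}
Let $X$ satisfy Condition \ref{cond:vm}, and let $a_n$ and $b_n$ be given by
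\eqref{eq:norming}. The following are equivalent:
\begin{enumerate}
\item[(i)] $\lim_{n \rightarrow \infty} D(N_n \| Y) = 0$;
\item[(ii)] $D(N_n \| Y) < \infty$ for some $n$;
\item[(iii)] Condition \ref{cond:finite} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma \ref{lem:finite}. Assume
(iii). If $M_n \leq z$ then $N_n < 0$, so $\psi(N_n) \leq e^{-N_n}$. Using
\eqref{eq:rep} when $M_n > z$, we obtain
\begin{align}
0 \leq D(N_n \| Y) \leq {} & \int_{w_n}^\infty p_n(w)
\Big( \log p_n(w) - \log \phi_n'(w) + \psi(\phi_n(w)) \Big) \, dw \nonumber \\
& + \ep \left[ e^{-N_n} ; M_n \leq z \right]
+ \ep \left[ \log^+ f_{N_n}(N_n) ; M_n \leq z \right]. \label{eq:split}
\end{align}
We show that each of the three terms has upper limit at most zero.

\begin{enumerate}
\item \label{step:one}
By Lemma \ref{lem:phi} and \eqref{eq:pn}, the integrand in the first term tends
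pointwise to $\lambda(\log \lambda + \psi) = 0$. Since $\phi_n(w)$ has the same sign as
$w$, \eqref{eq:potter} gives
$$ \psi(\phi_n(w)) \leq \Psi(w) := \begin{cases} 1 + 4e^{w/2}, & w \geq 0, \\
\exp \left( 4 e^{-w/2} \right), & w < 0. \end{cases} $$
So, by \eqref{eq:potter} and \eqref{eq:pn}, the integrand is at most
$e \lambda(w) \left( 1 + |w|/2 + \Psi(w) \right)$. This function is integrable over
$\re$, because $\lambda(w) = e^{-w} \exp(-e^{-w})$. The reverse Fatou lemma shows that
the first term has upper limit at most zero.

\item \label{step:two}
Apply \eqref{eq:potter} at $w = w_n$, where $V(\log n + w_n) = z$ and
$|w_n| \leq \log n$. It shows that
\begin{equation} \label{eq:growth}
a_n, \quad 1/a_n \quad \mbox{and} \quad (b_n - z)/a_n \quad \mbox{are all } O(\sqrt{n}).
\end{equation}
Since $M_n \geq (X_1 + \cdots + X_n)/n$, independence gives
$$ \ep \left[ e^{-N_n} ; M_n \leq z \right] \leq
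\left( \ep \left[ \exp \left( \frac{b_n - X}{n a_n} \right) ; X \leq z \right]
\right)^{n}. $$
By \eqref{eq:growth} there is a constant $C$ such that
$0 \leq (b_n - X)/(n a_n) \leq C(1 + z - X)/\sqrt{n}$ when $X \leq z$. So the
exponential on the right tends to $1$, and for large $n$ it is at most
$e^{\delta(1 + z - X)}$, which is integrable by Condition
\ref{cond:finite}.\ref{it:tail}. The expectation on the right therefore tends to
$F(z) < 1$, and its $n$th power tends to zero.

\item
Take $m$ from Condition \ref{cond:finite}.\ref{it:peak}, and for $n > m$ put
$\varepsilon_n = n F(z)^{n-m}$. On $(-\infty, z]$ we have
$f_{M_n} = n F^{n-1} f \leq \varepsilon_n f_{M_m}$. As $\varepsilon_n$ tends to zero
exponentially fast, \eqref{eq:growth} gives $a_n \varepsilon_n \leq 1$ for large $n$.
The third term is then
$$ \int_{-\infty}^z f_{M_n} \log^+ \left( a_n f_{M_n} \right)
\leq \varepsilon_n \int f_{M_m} \log^+ f_{M_m} \rightarrow 0. $$
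\end{enumerate}
Hence (i) holds.
\end{proof}

We can now read off \cite[Theorem 4.4]{johnson} in corrected form, together with the
convergence of entropy in \cite[Corollary 4.5]{johnson}. Here
$H(Z) = -\ep \log f_Z(Z)$, and $\gamma$ is Euler's constant.

\begin{corollary} \label{cor:johnson}
Suppose that $X$ satisfies the hypotheses in Remark \ref{rem:johnson}, or just Condition
\ref{cond:vm}. Then either $D(N_n \| Y) = \infty$ for every $n$ and every choice of
norming constants, or else, with the constants \eqref{eq:norming},
$$ \lim_{n \rightarrow \infty} D(N_n \| Y) = 0 \qquad \mbox{and} \qquad
\lim_{n \rightarrow \infty} H(N_n) = H(Y) = 1 + \gamma. $$
\end{corollary}
\begin{proof}
If the first alternative fails then Condition \ref{cond:finite} holds by Lemma
\ref{lem:finite}, so $D(N_n \| Y) \rightarrow 0$ by Theorem \ref{thm:main}. The bound
$p_n \psi(\phi_n) \leq e \lambda \Psi$ from step \ref{step:one} and dominated
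convergence give $\ep[\psi(N_n); M_n > z] \rightarrow \ep \psi(Y) = H(Y)$, while step
\ref{step:two} gives $\ep[\psi(N_n); M_n \leq z] \rightarrow 0$. Therefore
$H(N_n) = \ep \psi(N_n) - D(N_n \| Y) \rightarrow H(Y)$. Finally,
$H(Y) = \ep Y + \ep e^{-Y} = \gamma + 1$.
\end{proof}

\begin{remark}
Condition \ref{cond:finite} holds, with $m = 1$, whenever $f$ is bounded and the lower
tail of $X$ decays at least exponentially. Since hypothesis (c) of Remark
\ref{rem:johnson} was never used, Theorem \ref{thm:main} gives convergence for the
standard lognormal distribution, where $g(x) = 1/h(x) \sim x/\log x$ and (c) fails. It
also covers finite endpoints, which are discussed separately in
\cite[Remark 4.7]{johnson}. An instance is Gnedenko's example
$\ol{F}(x) = \exp(-x/(1-x))$ on $[0,1)$, where $g(x) = 1/h(x) = (1-x)^2$.
\end{remark}

Under Condition \ref{cond:vm}, then, maxima behave as sums do in Barron's theorem: the
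relative entropy is either always infinite or tends to zero. Our argument gives no rate
of convergence. It is natural to ask what rates follow from \eqref{eq:split} when the
decay of $g'$ and $\ell - 1$ is specified.

\end{document}
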